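\documentclass[12pt, a4paper]{amsart}

\usepackage{amsmath, amsthm, amssymb, mathrsfs}
\usepackage[top=2.5cm, bottom=2.5cm, left=2.5cm, right=2.5cm]{geometry}
\usepackage[T1]{fontenc}

\newtheorem{lemma}{\bf Lemma}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{corollary}{\bf Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\bi}{\mathbf i}
\newcommand{\R}{\mathbb R}

\begin{document}

\title[Limits of feedback for an anti-stable wave]{Limits of boundary feedback for an anti-stable wave equation with dry friction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the drill string model of Apkarian and Noll with bit inertia $\alpha>0$ and in-domain damping $\lambda\ge0$. Feedback acts on the bit with a lag $D=1$ or $D=2$, depending on the sensor. For $\lambda D^2\le\alpha\log4$ we determine the exact friction slope $k_*$ up to which the loop can be made incrementally stable. Below $k_*$ a finite-dimensional linear controller succeeds, and above $k_*$ every causal controller fails. The same number is the limit for time-varying friction in a one-sided sector. For $\lambda=0$ it equals $1+\alpha\log2/D$, while the small gain test for such sectors stops at $1$. For all $\lambda\ge0$ we give an explicit condition under which no causal controller copes with time-varying gains in a bounded sector. It holds in all four unstable scenarios of Apkarian and Noll.
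\\

\noindent
{\bf Key words:}
Wave equation $\cdot$ anti-damping boundary $\cdot$ dry friction $\cdot$ limits of feedback $\cdot$ incremental stability $\cdot$ sector non-linearity
\end{abstract}
\maketitle

\section{Introduction}
Apkarian and Noll \cite{AN} design finite-dimensional controllers for the drill string model
\begin{align}
\label{system}
\begin{split}
x_{tt}(\xi,t) &= x_{\xi\xi}(\xi,t)-2\lambda x_t(\xi,t), \qquad 0<\xi<1,\ t\ge0,\\
x_\xi(1,t) &= -x_t(1,t)+u(t),\\
\alpha x_{tt}(0,t) &= x_\xi(0,t)+f(t)+w(t),
\end{split}
\end{align}
with measurements
\[
y_1(t)=v(t):=x_t(0,t),\qquad y_2(t)=x_t(1,t).
\]
Here $u$ is the control, $w$ is a disturbance, and $f=F(v)=qv+\psi(v)$ is the friction torque at the bit. A positive slope of $F$ means anti-damping. Throughout we assume $\alpha>0$ and $\lambda\ge0$.

The global stability certificate of \cite{AN} encloses $F$ in a sector and imposes an $H_\infty$-bound on the linear part. It is obtained there for the `gray' scenario, but not for the unstable `blue' one. The cause could be the low order of the controller, the conservatism of the small gain theorem, or the plant itself. To separate these causes we ask what an arbitrary causal controller can achieve. We study two properties. The first is tolerance of time-varying gains in a sector, which the certificate of \cite{AN} implies. The second is incremental stability for one fixed and known friction law, which means that nearby disturbances produce nearby motions.

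Known results for (\ref{system}) with non-linear friction give sufficient conditions. Lyapunov functionals yield practical stability under PI control \cite{BGS} and, for $\lambda=0$, exponential stability under static feedback when $F$ has Lipschitz constant below $1/2$ \cite{VFP}. The authors of \cite{VFP} ask about the sharpness of their constant. Non-linear predictors \cite{BK} use $\lambda=0$ and exact knowledge of the non-linearity. Funnel control, which has a tracking objective, is studied in \cite{BGMR}.

Incremental stability of Lur'e systems goes back to Zames \cite{Z}. In infinite dimensions it is usually derived from small gain or circle conditions \cite{GGL}. The multipliers of \cite{ZF} do not in general preserve incremental positivity \cite{KS}, and the less conservative tests of \cite{W} are numerical and finite-dimensional.

Limits valid for all feedback laws are known for discrete-time and sampled systems \cite{AKG,XG,XuG}. From there we take the idea that one control value cannot serve two futures which lie far apart. In (\ref{system}) the controller observes and acts continuously, and the damping gives the bit a memory. We are not aware of an earlier limit of this kind for (\ref{system}).

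Our results are expressed by two objects. The reaction time is $D=1$ if the bit speed is measured, and $D=2$ if only $y_2$ is. The function $g_k$ is the bit speed in (\ref{system}) for $f=kv$ and $u=w=0$, when the string starts at rest and $v(0)=1$.
\begin{itemize}
\item[(a)] If $\max_{[0,D]}|g_k|>2$, no causal controller tolerates all time-varying gains below $k$. Moreover, none gives incremental stability for a friction law of the type used in \cite{AN} with maximal slope $k$ (Theorems \ref{thm_sector} and \ref{thm_friction}).
\item[(b)] If $\int_0^D|\dot g_k|\,dt<1$, one finite-dimensional linear controller achieves both, globally and exponentially (Theorem \ref{thm_stab}).
\item[(c)] If $\lambda D^2\le\alpha\log4$, then (a) and (b) meet at the largest root $k_*$ of $g_k(D)=2$ (Theorem \ref{thm_exact}). For $\lambda=0$ this root is $1+\alpha\log2/D$.
\item[(d)] For every $\lambda\ge0$ there is an explicit obstruction for bounded sectors (Theorem \ref{thm_sector}). In the four unstable scenarios of \cite{AN} it shows that no causal controller tolerates a sector containing $F$.
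\end{itemize}
We do not decide the case $k=k_*$, nor whether the critical slope is given by the same equation when $\lambda D^2>\alpha\log4$. The lower bounds do not exclude global stability of a single steady state for a fixed friction law and $w=0$.

Section \ref{model} fixes the definitions, and section \ref{linear} reduces (\ref{system}) to an equation for the bit. Lower bounds are proved in section \ref{lower}, and the controller is constructed in section \ref{stabilize}. The two are matched in section \ref{critical} and applied to the data of \cite{AN} in section \ref{scenarios}.

\section{Model of friction and feedback}
\label{model}
In the units of (\ref{system}) the friction law of \cite{AN} reads
\begin{equation}
\label{friction}
F(v)=\phi(v_0)-\phi(v_0+v),\qquad
\phi(\zeta)=c_b\zeta+\left(\mu_c+(\mu_s-\mu_c)e^{-\gamma|\zeta|}\right){\rm sign}(\zeta).
\end{equation}
Here $v_0>0$ is the nominal speed, $\mu_s>\mu_c>0$, $\gamma>0$ and $c_b\ge0$. As usual ${\rm sign}(0)=[-1,1]$, and we write $f(t)\in F(v(t))$. The bit sticks at $v=-v_0$. The maximal slope of $F$ is
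\[
k_F=-\phi'(0+)=\gamma(\mu_s-\mu_c)-c_b,
\]
and $v\mapsto k_Fv-F(v)$ is maximal monotone. In particular,
\begin{equation}
\label{onesided}
(\widetilde f-f)(\widetilde v-v)\le k_F(\widetilde v-v)^2\quad\mbox{ for } f\in F(v),\ \widetilde f\in F(\widetilde v).
\end{equation}

The state of the string is $X_s=(x_t,x_\xi)\in L_2(0,1)^2$, and the state of the plant is $X=(X_s,v)$. The signals $u,f,w$ are locally square integrable.

A {\it causal controller with reaction time} $D\in\{1,2\}$ is any rule which assigns a control $u$ to $X(0)$ and $v\in H^1_{\rm loc}[0,\infty)$ in such a way that $u|_{[0,t]}$ depends only on $X(0)$ and $v|_{[0,t+1-D]}$. We assume no linearity, continuity, or time invariance. The state of the string is determined by $X(0)$ and the past of $u$ and $v$. Hence $D=1$ covers every well-posed feedback from $(y_1,y_2)$, and even from the full state. Since $v$ reaches the top after one time unit, $D=2$ covers every well-posed feedback from $y_2$.

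We say that a controller {\it tolerates} an interval $\Sigma\subset\R$, called a sector, if $v$ is bounded whenever $w=0$ and $f(t)=a(t)v(t)$ with a bounded, piecewise constant gain $a(t)\in\Sigma$. This is required for every initial state.

We say that a controller makes (\ref{system}), (\ref{friction}) {\it incrementally stable} if for every initial state and every $d>0$ there is $\eta>0$ such that the responses $v,\widetilde v$ to any two disturbances with $\|\widetilde w-w\|_\infty\le\eta$ satisfy $\|\widetilde v-v\|_\infty\le d$.

Both notions are weak, which strengthens the lower bounds. The controllers of section \ref{stabilize} satisfy much stronger estimates.

\section{Analysis of the linear part}
\label{linear}
Let $\mathscr A_\epsilon$ be the convolution algebra of real measures $\mu$ on $[0,\infty)$ with finite norm $\|\mu\|_\epsilon=\int e^{\epsilon t}d|\mu|(t)$. Let $L_{1,\epsilon}$ be the ideal of those which have a density. A kernel and its Laplace transform are denoted by the same letter, so that $1$ is the unit of $\mathscr A_\epsilon$. We use the Paley--Wiener theorem \cite[Ch.~2]{GLS}: if $c\ne0$, $h\in L_{1,\epsilon}$, and $c+h(s)\neq0$ for ${\rm Re}(s)\ge-\epsilon$, then $(c+h)^{-1}\in c^{-1}+L_{1,\epsilon}$.

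We regard the string as a system with inputs $u$ and $v$.

\begin{lemma}
\label{string}
There are $\epsilon_0,C>0$ such that for $0\le\epsilon\le\epsilon_0$
\begin{equation}
\label{energy}
e^{2\epsilon t}\|X_s(t)\|^2+\int_0^te^{2\epsilon s}\left(x_\xi(0,s)^2+y_2^2\right)ds\le C\|X_s(0)\|^2+C\int_0^te^{2\epsilon s}(u^2+v^2)\,ds.
\end{equation}
Moreover,
\begin{equation}
\label{twoport}
x_\xi(0,\cdot)=-v-m*v+A*u+e_1,\qquad y_2=B*u+A*v+e_2,
\end{equation}
where $e_1,e_2$ are the responses to $X_s(0)$ for $u=v=0$. Here $m\in L_{1,\epsilon_0}$, $B\in\mathscr A_{\epsilon_0}$, and $A=e^{-s}A_0$ with $A_0$ invertible in $\mathscr A_{\epsilon_0}$. On $[0,2]$ we have
\begin{equation}
\label{kernel}
m(t)=\frac1\pi\int_0^{2\lambda}e^{-\zeta t}\sqrt{\frac{2\lambda-\zeta}{\zeta}}\,d\zeta .
\end{equation}
\end{lemma}

\begin{proof}
1) The variables $x_\pm=x_t\pm x_\xi$ satisfy
\[
\partial_tx_\pm=\pm\partial_\xi x_\pm-\lambda(x_++x_-),\qquad x_+(1)=u,\qquad x_-(0)=2v-x_+(0).
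\]
This system is uniquely solvable along characteristics, and by density it suffices to prove (\ref{energy}) for smooth solutions. As in \cite{BC} we use a weighted energy. Put $\varpi(\xi)=\vartheta(1+\xi)$ with $\vartheta>0$ small, and $\mathcal E=\int_0^1\big((1+\varpi)x_+^2+(1-\varpi)x_-^2\big)d\xi$. Then
\begin{align*}
\dot{\mathcal E}={}&\left[(1+\varpi)x_+^2-(1-\varpi)x_-^2\right]_0^1-\vartheta\int_0^1(x_+^2+x_-^2)\,d\xi\\
&-2\lambda\int_0^1\left((x_++x_-)^2+\varpi(x_++x_-)(x_+-x_-)\right)d\xi.
\end{align*}
The last term is at most $4\lambda\vartheta^2\int(x_+^2+x_-^2)$. The boundary term is at most
\[
C(u^2+v^2)-\vartheta x_+(0)^2-(1-2\vartheta)x_-(1)^2 .
\]
So for small $\vartheta$ there is $c>0$ with
\[
\dot{\mathcal E}+c\,\mathcal E+c\left(x_+(0)^2+x_-(1)^2\right)\le C(u^2+v^2).
\]
Since $x_\xi(0)=x_+(0)-v$ and $2y_2=u+x_-(1)$, this gives (\ref{energy}) with $\epsilon_0=c/4$.

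2) Put $\sigma^2=s^2+2\lambda s$, $S=\sinh\sigma/\sigma$ and $E=\cosh\sigma+sS$. For zero initial data, Laplace transformation gives
\[
u=(E+2\lambda S)v+Ex_\xi(0),\qquad y_2=v\cosh\sigma+sSx_\xi(0).
\]
This is (\ref{twoport}) with $A=1/E$, $B=sS/E$ and $m=2\lambda S/E$. Recall the classical formula
\[
\frac{\sinh\sigma\xi}{\sigma}=\frac12\int_{-\xi}^{\xi}e^{(s+\lambda)t}J_0\big(\lambda\sqrt{\xi^2-t^2}\big)\,dt .
\]
It shows that $e^{-s}S$ is the transform of a smooth function on $[0,2]$. Differentiate the formula in $\xi$ to get $\cosh\sigma$, and integrate by parts to get $sS$. Up to transforms of such functions, we find that $e^{-s}\cosh\sigma$ equals $e^{-s}\cosh(s+\lambda)$ and $e^{-s}sS$ equals $e^{-s}\sinh(s+\lambda)$. Hence $e^{-s}E\in e^\lambda+L_{1,\epsilon_0}$.

If $E(s)=0$, then $e^{st}\sinh(\sigma\xi)/\sigma$ is a solution with $u=v=0$, so ${\rm Re}(s)\le-c/2$ by 1). Therefore $A_0=(e^{-s}E)^{-1}\in\mathscr A_{\epsilon_0}$, and the claims on $A$, $B$ and $m$ follow.

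3) On a right half plane we have $\sigma=s+\lambda+O(1/s)$, and hence
\[
m(s)=\frac{2\lambda}{s+\sigma\coth\sigma}=\frac{2\lambda}{s+\sigma}+O\left(\left|e^{-2s}/s\right|\right).
\]
The remainder is thus the transform of a function vanishing on $[0,2]$. The main term equals $\sqrt{1+2\lambda/s}-1$, which is the transform of the right hand side of (\ref{kernel}).
\end{proof}

For $\lambda>0$, formula (\ref{kernel}) shows that on $[0,2]$
\begin{equation}
\label{mbounds}
m>0,\qquad \dot m<0,\qquad m(0)=\lambda,\qquad m(t)\le\lambda-\tfrac12\lambda^2t+\tfrac14\lambda^3t^2 .
\end{equation}
For $\lambda=0$ we have $m=0$. Substituting (\ref{twoport}) in (\ref{system}) gives the {\it bit equation}
\begin{equation}
\label{bit}
\alpha\dot v=-v-m*v+f+w+A*u+e_1 .
\end{equation}
Since $A$ is supported in $[1,\infty)$, every causal controller has the property that
\begin{equation}
\label{lag}
(A*u)|_{[0,t+D]}\ \mbox{ depends only on $X(0)$ and } v|_{[0,t]}.
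\end{equation}
The closed loop can therefore be solved in steps of length $D$, with $A*u$ known on each step. For $f=av$ each step is a linear Volterra equation. For $f\in F(v)$ it is a causal Lipschitz perturbation of a scalar maximal monotone equation \cite{B}. In both cases there is a unique solution $v\in H^1_{\rm loc}[0,\infty)$.

The function $g_k$ of the introduction solves
\begin{equation}
\label{g}
\alpha\dot g_k=(k-1)g_k-m*g_k,\qquad g_k(0)=1 .
\end{equation}
It is of class $C^1$, is smooth on $[0,2]$, and depends continuously on $k$ in $C^1[0,2]$. Variation of constants in (\ref{bit}) gives
\begin{equation}
\label{voc}
v=v(0)g_k+\alpha^{-1}g_k*(f-kv+w+A*u+e_1).
\end{equation}

\begin{lemma}
\label{growth}
If $\alpha p+\int_0^De^{-pt}m(t)\,dt\le k-1$, then $\dot g_k\ge pg_k$ on $[0,D]$.
\end{lemma}

\begin{proof}
By continuity in $k$ we may assume strict inequality. The function $G=e^{-pt}g_k$ satisfies $\alpha\dot G=(k-1-\alpha p)G-(e^{-pt}m)*G$, and $\dot G(0)>0$. If $G$ is non-decreasing on $[0,t]$ with $t\le D$, then
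\[
\alpha\dot G(t)\ge\Big(k-1-\alpha p-\int_0^De^{-ps}m(s)\,ds\Big)G(t)>0 .
\]
So $\dot G$ has no first zero in $[0,D]$.
\end{proof}

\section{Lower bounds}
\label{lower}
\subsection{A branching argument}
We keep the gain at $k$, except that on each window $[n\tau,n\tau+\delta]$ we may lower it to $k-\alpha\ell$. The effect of this choice on the next window is complete before the controller can react. If the two outcomes differ by more than twice the present size of the motion, then one of them is larger than the present motion. The following operator makes this precise.

Let $g=g_k$, $\ell>0$, $0<\delta\le\tau$ and $\tau+\delta\le D$. For $Z\in C[0,\delta]$ put $\mathscr GZ=g*Z$ and
\[
(\mathscr MZ)(\theta)=\ell\int_0^\delta g(\tau+\theta-s)\left[(I+\ell\mathscr G)^{-1}Z\right](s)\,ds,\qquad 0\le\theta\le\delta .
\]
Then $\mathscr M$ is an integral operator with continuous kernel. We call $(k,\ell)$ {\it doubling} if $\delta$, $\tau$ and a sign can be chosen such that $g>0$ on $[0,\delta]$, the kernel of $\pm\mathscr M$ is non-negative, and $\pm\mathscr MZ_*>2Z_*$ on $[0,\delta]$ for some continuous $Z_*>0$.

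For a sequence $\bi=(i_0,i_1,\dots)$ of zeros and ones let $b_\bi=\sum_ni_n{\bf 1}_{[n\tau,n\tau+\delta)}$.

\begin{lemma}
\label{branch}
Let $(k,\ell)$ be doubling. Suppose that for every $\bi$ the continuous functions $z_\bi,U_\bi$ satisfy
\begin{equation}
\label{volterra}
z_\bi=U_\bi-\ell g*(b_\bi z_\bi).
\end{equation}
Suppose that $U_\bi|_{[0,n\tau+D]}$ depends only on $i_0,\dots,i_{n-1}$ for every $n\ge0$, and that $U_\bi>0$ on $(0,\delta]$. Then there is a sequence $\bi$ for which $\int_{n\tau}^{n\tau+\delta}|z_\bi|\,dt$ grows at least exponentially in $n$.
\end{lemma}

\begin{proof}
1) We first find an eigenmeasure of the adjoint, following Krein \cite{KR}. The function $\pm\mathscr M1$ is strictly positive. Hence $\nu\mapsto\mathscr M^*\nu/\nu(\mathscr M1)$ is a weak$^*$ continuous self-map of the probability measures on $[0,\delta]$. By the Schauder--Tychonoff theorem it has a fixed point $\nu$. Thus
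\[
\nu(\mathscr MZ)=\pm\rho\,\nu(Z)\quad\mbox{ for all } Z,
\]
and testing with $Z_*$ gives $\rho>2$. Since $\nu=\pm\mathscr M^*\nu/\rho$, it has a bounded density.

2) We drop the index $\bi$ and put
\[
Z_n(\theta)=U(n\tau+\theta)-\ell\int_0^{n\tau}g(n\tau+\theta-s)b(s)z(s)\,ds,\qquad0\le\theta\le\delta.
\]
By uniqueness in (\ref{volterra}), $z|_{[0,n\tau]}$ depends only on $i_0,\dots,i_{n-1}$. So does $Z_n$. On the $n$th window, (\ref{volterra}) reads
\begin{equation}
\label{window}
(I+i_n\ell\mathscr G)\,z(n\tau+\cdot)=Z_n .
\end{equation}
Splitting the integral in $Z_{n+1}$ at $n\tau$, we obtain $Z_{n+1}=Y_n-i_n\mathscr MZ_n$ with
\[
Y_n(\theta)=U((n+1)\tau+\theta)-\ell\int_0^{n\tau}g((n+1)\tau+\theta-s)b(s)z(s)\,ds .
\]
Because $\tau+\delta\le D$, the function $Y_n$ also depends only on $i_0,\dots,i_{n-1}$.

3) The values of $\nu(Z_{n+1})$ for $i_n=0$ and $i_n=1$ therefore differ by $\rho|\nu(Z_n)|$. Choose $i_n$ so that $|\nu(Z_{n+1})|\ge\frac\rho2|\nu(Z_n)|$. We have $\nu(Z_0)=\nu(U)>0$, and so $|\nu(Z_n)|\ge(\rho/2)^n\nu(Z_0)$. Finally, the bounded density of $\nu$ and (\ref{window}) give $|\nu(Z_n)|\le C\int_{n\tau}^{n\tau+\delta}|z|\,dt$.
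\end{proof}

\begin{lemma}
\label{doubling}
{\rm (i)} If $\max_{[0,D]}|g_k|>2$, then $(k,\ell)$ is doubling for some $\ell$.

{\rm (ii)} If $\dot g_k\ge pg_k$ on $[0,D]$ and $e^{p(D-\delta_0)}(1-e^{-\ell\delta_0})>2$ for some $0<\delta_0\le D/2$, then $(k,\ell)$ is doubling.
\end{lemma}

\begin{proof}
1) For (i) choose $0<\tau<D$ and $\Lambda>0$ with $|g(\tau)|(1-e^{-\Lambda})>2$. Put $\ell=\Lambda/\delta$, rescale $[0,\delta]$ to $[0,1]$, and let $\delta\to0$. The Volterra kernel of $\ell\mathscr G$ tends uniformly to $\Lambda$, so its resolvent kernel tends uniformly to $\Lambda e^{-\Lambda(\theta-s)}$. The kernel of $\mathscr M$ then tends uniformly to $g(\tau)\Lambda e^{-\Lambda(1-s)}$. For small $\delta$ we may take $Z_*=1$ and the sign of $g(\tau)$.

2) For (ii) put $\tau=D-\delta_0$ and $G=e^{-pt}g$. Then $G$ is non-decreasing on $[0,D]$ and $G(0)=1$. Let $h$ solve $h+\ell G*h=1$, so that
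\[
h(0)=1,\qquad\dot h=-\ell h-\ell\dot G*h .
\]
Let $\delta$ be the first zero of $h$ in $(0,\delta_0]$, or $\delta=\delta_0$ if there is none. On $[0,\delta]$ we have $0\le h\le e^{-\ell t}$. In both cases $h(\delta)\le e^{-\ell\delta_0}$.

Let $\mathscr M_G$ be the operator $\mathscr M$ formed with $G$ instead of $g$. Then $\mathscr M(e^{p\,\cdot}Z)=e^{p\tau}e^{p\,\cdot}\mathscr M_GZ$. The inverse of $Z\mapsto Z+\ell G*Z$ is $Z\mapsto Z+\dot h*Z$. With $G_\theta(t)=G(\tau-\delta+\theta+t)$, the kernel of $\mathscr M_G$ at $(\theta,s)$ is therefore
\[
\ell\big(G_\theta+\dot h*G_\theta\big)(\delta-s)=\ell\big(G_\theta(0)h+\dot G_\theta*h\big)(\delta-s)\ge0 .
\]
Moreover,
\[
(\mathscr M_G1)(\theta)=\ell\int_0^\delta G(\tau+\theta-s)h(s)\,ds\ge\ell(G*h)(\delta)=1-h(\delta)\ge1-e^{-\ell\delta_0}.
\]
So $Z_*(\theta)=e^{p\theta}$ satisfies $\mathscr MZ_*>2Z_*$.
\end{proof}

\subsection{Time-varying gains}

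\begin{theorem}
\label{thm_sector}
Let $\alpha>0$, $\lambda\ge0$ and $D\in\{1,2\}$. In each of the following cases, no causal controller with reaction time $D$ tolerates the sector $\Sigma$.

{\rm (i)} $\Sigma=(-\infty,k]$ and $\max_{[0,D]}|g_k|>2$.

{\rm (ii)} $\Sigma=[k-\alpha\ell,k]$, and there are $p\in\R$ and $0<\delta_0\le D/2$ with
\begin{equation}
\label{explicit}
\alpha p+\int_0^De^{-pt}m(t)\,dt\le k-1,\qquad e^{p(D-\delta_0)}\left(1-e^{-\ell\delta_0}\right)>2 .
\end{equation}
More precisely, let $w=0$, $X_s(0)=0$ and $v(0)>0$. For every controller there is a piecewise constant gain with at most two values, both in $\Sigma$, for which $\int_t^{t+2}|v|\,ds$ grows at least exponentially.
\end{theorem}

\begin{proof}
By Lemmas \ref{growth} and \ref{doubling} the pair $(k,\ell)$ is doubling, with a suitable $\ell$ in case (i). Let $v_\bi,u_\bi$ be the closed-loop solution for the gain $a=k-\alpha\ell b_\bi$. By (\ref{voc}), $v_\bi$ satisfies (\ref{volterra}) with
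\[
U_\bi=v(0)g+\alpha^{-1}g*A*u_\bi .
\]
The restriction $v_\bi|_{[0,n\tau]}$ depends only on $i_0,\dots,i_{n-1}$. By (\ref{lag}) the same is true of $U_\bi|_{[0,n\tau+D]}$. Since $\delta\le1$, we have $U_\bi=v(0)g>0$ on $[0,\delta]$. Now apply Lemma \ref{branch}, and note that every interval $[t,t+2]$ contains a window.
\end{proof}

\begin{remark}
Fix $\alpha,\lambda$ and let $k\to\infty$. Taking $p=(k-2)/\alpha$ and $\delta_0=1/p$ in (\ref{explicit}) shows that a tolerable sector with upper edge $k$ has width $O(ke^{-Dk/\alpha})$.
\end{remark}

\subsection{A fixed friction law}
We now remove the uncertainty from the friction law. Sticking alone reproduces the switching gain in the difference of two motions.

\begin{theorem}
\label{thm_friction}
Let $\alpha>0$, $\lambda\ge0$, $D\in\{1,2\}$, and let $F$ be given by {\rm(\ref{friction})}. Suppose $\max_{[0,D]}|g_k|>2$ for some $k\le k_F$. Then there is $d_0>0$ with the following property. For every causal controller with reaction time $D$, every initial state, and every $\eta>0$, there is a compactly supported $w\in L_2$ such that the responses $v$ to $w$ and $\widetilde v$ to $w+\eta{\bf 1}_{[1,2]}$ satisfy
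\[
\|\widetilde v-v\|_\infty\ge d_0 .
\]
In particular, no such controller makes the loop incrementally stable.
\end{theorem}

\begin{proof}
1) By continuity we may assume $k<k_F$. Choose $\ell$ such that $(k,\ell)$ is doubling. Let $\phi_+$ be the continuous extension of $\phi|_{(0,\infty)}$ to $[0,\infty)$. Since $\phi_+(\zeta)=\mu_s-k_F\zeta+O(\zeta^2)$, there is $d_0>0$ with
\begin{equation}
\label{stick}
|\phi_+(\zeta)+a\zeta|\le\mu_s\quad\mbox{ for } 0\le\zeta\le d_0,\ a\in\{k-\alpha\ell,k\}.
\end{equation}

2) For each $\bi$ we prescribe two motions and define the disturbance afterwards. On $[0,1]$ let $v=\widetilde v$ be the affine function joining $v(0)$ to $-v_0$, and let $z=0$. For $t\ge1$ put $a(t)=k-\alpha\ell b_\bi(t-1)$ and
\begin{equation}
\label{pair}
v=-v_0+\max(-z,0),\qquad\widetilde v=-v_0+\max(z,0),
\end{equation}
where $z$ solves
\begin{equation}
\label{difference}
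\alpha\dot z=-z-m*z+az+\eta{\bf 1}_{[1,2]}+A*(\widetilde u-u),\qquad z(1)=0 .
\end{equation}
Here $u,\widetilde u$ are the controls assigned to $v,\widetilde v$. By (\ref{lag}), equations (\ref{pair}) and (\ref{difference}) are uniquely solvable in $H^1_{\rm loc}$ in steps of length $D$. We have $\widetilde v-v=z$, and at each time $t\ge1$ at least one of the two bits is stuck.

3) The shifted function $z(1+\cdot)$ satisfies (\ref{volterra}) with
\[
U_\bi=\alpha^{-1}\Big(g*\big(\eta{\bf 1}_{[1,2]}+A*(\widetilde u-u)\big)\Big)(1+\cdot).
\]
By (\ref{lag}), $U_\bi|_{[0,n\tau+D]}$ depends only on $i_0,\dots,i_{n-1}$. Also $A*(\widetilde u-u)=0$ on $[0,1+D]$, so $U_\bi(\theta)=\frac\eta\alpha\int_0^\theta g>0$ for $0<\theta\le\delta$. By Lemma \ref{branch}, $z$ is unbounded for some $\bi$. Fix this $\bi$, and let $t_1$ be the first time with $|z(t_1)|=d_0$.

4) It remains to show that $v$ and $\widetilde v$ are true motions up to time $t_1$. On $[0,1]$ let $f=\widetilde f$ be any measurable selection of $F(v)$. On $[1,t_1]$ put $f=\phi(v_0)-\varphi$ and $\widetilde f=\phi(v_0)-\widetilde\varphi$, where
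\[
(\varphi,\widetilde\varphi)=
\begin{cases}
\big(\phi_+(z)+az,\ \phi_+(z)\big)&\mbox{if } z\ge0,\\
\big(\phi_+(|z|),\ \phi_+(|z|)+a|z|\big)&\mbox{if } z<0 .
\end{cases}
\]
By (\ref{stick}) the torque on the stuck bit lies in $\phi(0)=[-\mu_s,\mu_s]$. Hence $f\in F(v)$ and $\widetilde f\in F(\widetilde v)$. In both cases $\widetilde f-f=az$.

Define $w\in L_2(0,t_1)$ by (\ref{bit}), and put $w=0$ afterwards. Adding (\ref{difference}) to (\ref{bit}) shows that $\widetilde v$ solves the bit equation on $[0,t_1]$ with $\widetilde f$, $\widetilde u$ and $w+\eta{\bf 1}_{[1,2]}$. By uniqueness $v,\widetilde v$ are the closed-loop responses on $[0,t_1]$, and they differ by $d_0$ at time $t_1$.
\end{proof}

\begin{remark}
The common disturbance $w$ is not small, because it brings the bit to a stall. Suppose, however, that $X_s(0)=0$ and that the controller maps bounded sets of $L_\infty$ to bounded sets. Then (\ref{bit}) and (\ref{difference}) show that $\|w\|_\infty$ stays bounded as $\eta\to0$.
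\end{remark}

\section{Stabilization}
\label{stabilize}
Quadratic estimates of small gain type do not reach the bounds of section \ref{lower}, see Proposition \ref{smallgain} below. We work with $|v|$ instead. The next lemma is a dominance argument of a kind familiar for Volterra equations \cite{GLS}. Its hypothesis is the $L_1$-condition which Zames and Falb \cite{ZF} impose on a multiplier, here imposed on the loop itself.

\begin{lemma}
\label{L1}
Let $0<\epsilon\le\beta$ and $\kappa\in L_{1,\epsilon}$ with $\|\kappa\|_\epsilon\le1$. Suppose $v$ is locally absolutely continuous, $\chi,e$ are locally integrable, and almost everywhere
\[
\alpha(\dot v+\beta v)=\chi+\kappa*\chi+e,\qquad \chi v\le0 .
\]
Then $\alpha e^{\epsilon t}|v(t)|\le\alpha|v(0)|+\int_0^te^{\epsilon s}|e(s)|\,ds$.
\end{lemma}

\begin{proof}
Almost everywhere we have
\[
\alpha\frac d{dt}|v|+\alpha\beta|v|\le-|\chi|+|\kappa|*|\chi|+|e| .
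\]
Where $v\ne0$, this follows on multiplying the equation by ${\rm sign}(v)$. Almost everywhere on $\{v=0\}$ the left hand side vanishes and $\chi=-\kappa*\chi-e$, so the inequality holds there too. Multiply by $e^{\epsilon t}$, integrate, and use $\int_0^te^{\epsilon s}(|\kappa|*|\chi|)\,ds\le\int_0^te^{\epsilon s}|\chi|\,ds$.
\end{proof}

\begin{theorem}
\label{thm_stab}
Let $\alpha>0$, $\lambda\ge0$, $D\in\{1,2\}$, and suppose $\int_0^D|\dot g_k|\,dt<1$. Then there are a finite-dimensional, strictly proper, linear time-invariant controller $u=Ky_D$ and constants $C,\epsilon_1>0$ with the following property. Along every closed-loop trajectory with $fv\le kv^2$, the joint state $X_{cl}$ of plant and controller satisfies
\begin{equation}
\label{iss}
\|X_{cl}(t)\|\le Ce^{-\epsilon_1t}\|X_{cl}(0)\|+C\Big(\int_0^te^{-2\epsilon_1(t-s)}w(s)^2ds\Big)^{1/2}.
\end{equation}
For $D=1$ the controller is stable.
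\end{theorem}

\begin{proof}
1) We first define an ideal loop. Choose $\beta>0$ so small that $\kappa_\infty=\dot g_k+\beta g_k$ satisfies $\int_0^D|\kappa_\infty|\,dt<1$. Let $\kappa_0$ agree with $\kappa_\infty$ on $[0,D]$, go linearly to zero on a short interval, and vanish afterwards. If the interval is short enough, then $\|\kappa_0\|_\epsilon<1$ for some $0<\epsilon<\min(\beta,\epsilon_0)$. Put
\[
R_0(s)=\alpha s+1-k+m(s)-\frac{\alpha(s+\beta)}{1+\kappa_0(s)} .
\]
We claim that $R_0\in L_{1,\epsilon}$ and that its kernel vanishes on $[0,D]$. Indeed,
\[
R_0=1-k-\alpha\beta+m+\frac{\alpha(s+\beta)\kappa_0}{1+\kappa_0}.
\]
The kernel $\kappa_0$ is Lipschitz with compact support and starts at the value $\beta+(k-1)/\alpha$. So the last term lies in $\alpha\beta+k-1+L_{1,\epsilon}$, which gives $R_0\in L_{1,\epsilon}$. Next, (\ref{g}) gives $\alpha s+1-k+m=\alpha(s+\beta)/(1+\kappa_\infty)$, whence
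\[
R_0=\frac{\alpha(s+\beta)}{(1+\kappa_0)(1+\kappa_\infty)}\,(\kappa_0-\kappa_\infty).
\]
This is a causal operator applied to a function which vanishes on $[0,D]$, and the claim follows. Since $A_0$ is invertible, we conclude that $Q_0=R_0/A^D\in L_{1,\epsilon}$.

2) We now approximate. Put $B_1=0$ and $B_2=B$. Functions of the form $P(t)e^{-2\epsilon t}$, with $P$ a polynomial, are dense in $L_{1,\epsilon}$. Choose such functions $N_1,N_2$ with $\|N_1-Q_0\|_\epsilon$ and $\|N_2-B_DN_1\|_\epsilon$ small, taking $N_2=0$ if $D=1$. The controller is
\[
u=N_1y_D-N_2u,\qquad\mbox{that is,}\qquad K=\frac{N_1}{1+N_2},
\]
where both filters are realized with all eigenvalues at $-2\epsilon$.

By (\ref{twoport}) we have $y_D=B_Du+A^{D-1}v$, up to a response to the initial state. The element $1+N_2-B_DN_1$ is close to $1$, hence invertible in $\mathscr A_\epsilon$. So
\begin{equation}
\label{control}
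u=QA^{D-1}v+e_3,\qquad Q=\frac{N_1}{1+N_2-B_DN_1}.
\end{equation}
Here and below $e_3,e_4$ are responses to the initial state. By (\ref{energy}) they satisfy $\|e^{\epsilon t}e_j\|_{L_2}\le C\|X_{cl}(0)\|$. The kernel $R=A^DQ$ is as close to $R_0$ in $L_{1,\epsilon}$ as we wish.

3) Define $\kappa\in L_{1,\epsilon}$ by
\[
1+\kappa=(1+\kappa_0)\left(1-\frac{(1+\kappa_0)(R-R_0)}{\alpha(s+\beta)}\right)^{-1}.
\]
Since $(s+\beta)^{-1}\in L_{1,\epsilon}$, we can fix $N_1,N_2$ so that this is well defined and $\|\kappa\|_\epsilon<1$. By construction,
\[
\alpha s+1-k+m-R=\frac{\alpha(s+\beta)}{1+\kappa}.
\]
Put $\chi=f-kv$, so that $\chi v\le0$. Substitute (\ref{control}) in (\ref{bit}) and convolve with $1+\kappa$. This is a computation with distributions supported in $[0,\infty)$, so it needs no growth condition. It gives
\[
\alpha(\dot v+\beta v)=\chi+\kappa*\chi+(w+e_4)+\kappa*(w+e_4)+\alpha v(0)\kappa .
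\]
Lemma \ref{L1} now yields
\begin{equation}
\label{vbound}
|v(t)|\le2e^{-\epsilon t}|v(0)|+\frac2\alpha\int_0^te^{-\epsilon(t-s)}\big(|w|+|e_4|\big)\,ds .
\end{equation}

4) Let $\epsilon_1=\epsilon/2$ and $\Gamma(t)=\|X_{cl}(0)\|+\|e^{\epsilon_1s}w\|_{L_2(0,t)}$. By (\ref{vbound}) and Young's inequality, both $e^{\epsilon_1t}|v(t)|$ and $\|e^{\epsilon_1s}v\|_{L_2(0,t)}$ are at most $C\Gamma(t)$. By (\ref{control}) the same holds for $\|e^{\epsilon_1s}u\|_{L_2(0,t)}$. By (\ref{energy}) it then holds for $e^{\epsilon_1t}\|X_s(t)\|$ and $\|e^{\epsilon_1s}y_2\|_{L_2(0,t)}$. The filters have inputs $y_D,u$ and eigenvalues $-2\epsilon$, so their states are bounded by $Ce^{-\epsilon_1t}\Gamma(t)$. This proves (\ref{iss}).
\end{proof}

\begin{corollary}
\label{cor}
The controller of Theorem {\rm\ref{thm_stab}} tolerates $(-\infty,k]$. For every law {\rm(\ref{friction})} with $k_F\le k$ and every nominal speed $v_0>0$, it makes the loop incrementally stable and the steady state globally exponentially stable.
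\end{corollary}

\begin{proof}
The first claim is immediate from (\ref{iss}). The difference of two trajectories solves the same linear equations with inputs $\widetilde f-f$ and $\widetilde w-w$. By (\ref{onesided}), estimate (\ref{iss}) applies to this difference.
\end{proof}

\section{The critical slope}
\label{critical}
If $g_k$ is non-decreasing on $[0,D]$, the hypothesis of Theorem \ref{thm_stab} reads $g_k(D)<2$, while the lower bounds apply when $g_k(D)>2$. It remains to check monotonicity near the critical slope.

\begin{theorem}
\label{thm_exact}
Let $\alpha>0$, $D\in\{1,2\}$ and $0\le\lambda D^2\le\alpha\log4$. Then the equation $g_k(D)=2$ has a largest real root $k_*$, and
\begin{equation}
\label{kstar}
1+\frac{\alpha\log2}{D}\le k_*\le1+\frac{\alpha\log2}D+\frac{\lambda D}2 .
\end{equation}

{\rm(i)} If $k<k_*$, there is a finite-dimensional linear controller $u=Ky_D$ which satisfies {\rm(\ref{iss})} whenever $fv\le kv^2$. It tolerates $(-\infty,k]$ and gives incremental stability for every law {\rm(\ref{friction})} with $k_F\le k$.

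{\rm(ii)} If $k>k_*$, no causal controller with reaction time $D$ tolerates $(-\infty,k]$. None gives incremental stability for any law {\rm(\ref{friction})} with $k_F=k$.
\end{theorem}

\begin{proof}
1) Consider the set of $k$ with $\dot g_k\ge0$ on $[0,D]$. It is closed, it contains $1+\lambda D$ by Lemma \ref{growth}, and it lies in $[1,\infty)$ because $\alpha\dot g_k(0)=k-1$. Let $k_0$ be its minimum and $g=g_{k_0}$. We claim that $g(D)<2$. For $\lambda=0$ we have $k_0=1$ and $g=1$, so let $\lambda>0$.

By minimality $\dot g$ has a zero in $[0,D]$. At any such zero,
\[
\alpha\ddot g=(k_0-1)\dot g-m-m*\dot g<0 .
\]
Since $\dot g\ge0$ on $[0,D]$, the zero must be $D$. Put $J=(m*g)/g$. Then (\ref{g}) gives $\alpha\dot g/g=k_0-1-J=J(D)-J$. By (\ref{mbounds}),
\[
\dot J=\lambda+\frac{\dot m*g}g-J\frac{\dot g}g<\lambda\quad\mbox{ on } (0,D].
\]
Hence $\alpha\dot g/g<\lambda(D-t)$ for $t<D$. Integration gives $\alpha\log g(D)<\lambda D^2/2\le\alpha\log2$, as claimed.

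2) For $k\ge k_0$, equation (\ref{voc}) gives $g_k=g+\frac{k-k_0}\alpha g*g_k$, that is,
\[
g_k=\sum_{n\ge0}\Big(\frac{k-k_0}\alpha\Big)^ng^{*(n+1)} .
\]
Each convolution power of $g$ is positive and non-decreasing on $(0,D]$. So $g_k$ is non-decreasing on $[0,D]$, and $g_k(D)$ increases strictly to $\infty$ with $k$. Thus $g_k(D)=2$ has exactly one root $k_*>k_0$.

For $k_0\le k<k_*$ we have $\int_0^D|\dot g_k|\,dt=g_k(D)-1<1$, so Theorem \ref{thm_stab} and Corollary \ref{cor} apply. For $k<k_0$ we use the controller for $k_0$. For $k>k_*$ we have $g_k(D)>2$, so Theorems \ref{thm_sector} and \ref{thm_friction} apply.

3) Since $g_{k_*}$ is non-decreasing and $0\le m\le\lambda$, equation (\ref{g}) gives
\[
k_*-1-\lambda t\le\alpha\dot g_{k_*}/g_{k_*}\le k_*-1 .
\]
Integrating over $[0,D]$ proves (\ref{kstar}).
\end{proof}

\begin{remark}
For $\lambda=0$ the result has a simple form in the physical units of \cite{AN}. The critical rate of velocity weakening is the characteristic impedance of the string plus $I_B\log2/t_r$. Here $I_B$ is the inertia of the bottom hole assembly, and $t_r$ is $D$ times the travel time of a wave along the string. A sensor at the bit thus doubles the margin above the impedance.
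\end{remark}

For wide sectors the slopes $1<k<k_*$ are out of reach of the certificate in \cite{AN}. For the sector $[k-2r,k]$ that certificate requires $r\|\widetilde T\|_\infty<1$, where $\widetilde T$ is the closed-loop transfer $w\to v$ for $f=(k-r)v$.

\begin{proposition}
\label{smallgain}
Let $k>1$. If $r$ is sufficiently large, no stabilizing linear controller achieves $r\|\widetilde T\|_\infty<1$.
\end{proposition}

\begin{proof}
Since $\dot g_k(0)>0$, there is $t_0\in(0,1)$ with $g_k(t_0)>1$. Let $\chi\in L_2(0,1)$ be the difference of two narrow pulses of unit mass placed at $0$ and $t_0$, and put $v=\alpha^{-1}g_k*\chi$. Then
\[
2\alpha\langle\chi,v\rangle_{L_2(0,1)}=\int_0^1\!\!\int_0^1g_k(|t-s|)\chi(t)\chi(s)\,ds\,dt
\]
is close to $2-2g_k(t_0)$, hence negative. Fix this $\chi$. For every linear controller, $v$ is the response on $[0,1]$ to $w=\chi+rv$. The certificate would give $r\|v\|\le\|\chi+rv\|$ in $L_2(0,1)$, that is, $2r\langle\chi,v\rangle+\|\chi\|^2\ge0$. This fails for large $r$.
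\end{proof}

\section{Scenarios}
\label{scenarios}
\subsection{The four unstable scenarios}
In the blue, magenta, red and green scenarios of \cite{AN} we have $\gamma v_0=1$ and $\mu_s/\mu_c=8/5$. Since $q=F'(0)$, it follows that $\gamma(\mu_s-\mu_c)=e(q+c_b)$. The one-sided limits of $F(v)/v$ at $v=-v_0$ are therefore
\[
\frac{\mu_s-\phi(v_0)}{v_0}\ge(e-1)q,\qquad-\frac{\mu_s+\phi(v_0)}{v_0}\le-\Big(1+\frac{13e}3\Big)q .
\]
So every closed sector which contains the graph of $F$ contains $[-12.7q,\,1.718q]$.

We apply (\ref{explicit}) to this interval, with $k=1.718q$, $D=1$, $p=1$ and $\delta_0=0.15$. By (\ref{mbounds}),
\[
\alpha+\int_0^1e^{-t}m(t)\,dt\le\Theta:=\alpha+\lambda\left(0.6322-0.1321\lambda+0.0402\lambda^2\right).
\]
The first three rows of Table \ref{table} are taken from \cite{AN}.

\begin{table}[h]
\begin{tabular}{||c||c|c|c|c||}
\hline\hline
&blue&magenta&red&green\\
\hline\hline
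$\alpha$&0.1828&0.3197&0.1828&0.7994\\ \hline
$\lambda$&0.5477&0.9786&0.03423&0.0391\\ \hline
$q$&0.9796&1.0885&1.2559&1.0885\\ \hline
$\Theta\le$&0.50&0.85&0.21&0.83\\ \hline
$k-1\ge$&0.68&0.87&1.15&0.87\\ \hline
$\ell\ge$&77&49&98&19\\
\hline\hline
\end{tabular}
\medskip
\caption{Verification of (\ref{explicit}).\label{table}}
\end{table}

In all four cases $\Theta\le k-1$ and $e^{0.85}(1-e^{-0.15\ell})>2.2$. By Theorem \ref{thm_sector}, no causal controller tolerates a sector containing $F$, even with full state measurement. The small gain condition of \cite{AN} would give $v\in L_2$ for every gain in the sector, so it cannot be met at any controller order. The same holds for any other certificate which covers time-varying gains in that sector. The failure reported in \cite{AN} for the blue scenario is therefore a property of the plant.

\subsection{Incremental stability}
In the four scenarios above, $k=1.718q$ satisfies $k\le k_F$, and $g_k(1)\ge e$ by Lemma \ref{growth}. The gray scenario has $\alpha=0.7994$, $\lambda=0.1957$ and $k_F>13$. There $\alpha+\lambda\le1$, so Lemma \ref{growth} gives $g_2(1)\ge e$. By Theorem \ref{thm_friction}, none of the five scenarios can be made incrementally stable.

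The gray, red and green strings satisfy $\lambda D^2\le\alpha\log4$ for both sensor configurations. For these, Theorem \ref{thm_exact} says how far the friction slope would have to be reduced. With a sensor at the bit, (\ref{kstar}) places $k_*$ in $[1.55,1.66]$, $[1.12,1.15]$ and $[1.55,1.58]$, respectively.

\section*{Conclusion}
For $\alpha>0$ and $\lambda D^2\le\alpha\log4$, the limit of boundary feedback is the friction slope at which the free response of the bit doubles in one reaction time. This holds for incremental stability under dry friction, and for time-varying gains in a one-sided sector. Finite-dimensional linear controllers, the class advocated in \cite{AN}, attain every smaller slope. Non-linear, adaptive or infinite-dimensional controllers cannot raise the limit. For stronger damping, and for bounded sectors, our lower bounds remain valid, but the exact limit is open.

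\begin{thebibliography}{99}
\bibitem{AN} P. Apkarian, D. Noll. Boundary feedback control of an anti-stable wave equation. arXiv:2002.07567, 2020.
\bibitem{AKG} M. Athans, R. Ku, S. B. Gershwin. The uncertainty threshold principle: some fundamental limitations of optimal decision making under dynamic uncertainty. {\it IEEE Trans. Automat. Control} 22, 1977.
\bibitem{BGS} M. Barreau, F. Gouaisbaut, A. Seuret. Practical stability analysis of a drilling pipe under friction with a PI-controller. arXiv:1904.10658, 2019.
\bibitem{BC} G. Bastin, J.-M. Coron. {\it Stability and Boundary Stabilization of 1-D Hyperbolic Systems}. Birkh\"auser, 2016.
\bibitem{BK} N. Bekiaris-Liberis, M. Krstic. Compensation of wave actuator dynamics for nonlinear systems. {\it IEEE Trans. Automat. Control} 59, 2014.
\bibitem{BGMR} T. Berger, T. Govindaraj, P. Mitra, T. Reis. Analysis and funnel control for nonlinear drill strings. arXiv:2605.12032, 2026.
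\bibitem{B} H. Brezis. {\it Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}. North-Holland, 1973.
\bibitem{GGL} M. E. Gilmore, C. Guiver, H. Logemann. Infinite-dimensional Lur'e systems with almost periodic forcing. {\it Math. Control Signals Systems} 32, 2020.
\bibitem{GLS} G. Gripenberg, S.-O. Londen, O. Staffans. {\it Volterra Integral and Functional Equations}. Cambridge University Press, 1990.
\bibitem{KR} M. G. Krein, M. A. Rutman. Linear operators leaving invariant a cone in a Banach space. {\it Uspekhi Mat. Nauk} 3, 1948.
\bibitem{KS} V. V. Kulkarni, M. G. Safonov. Incremental positivity nonpreservation by stability multipliers. {\it IEEE Trans. Automat. Control} 47, 2002.
\bibitem{VFP} N. Vanspranghe, F. Ferrante, C. Prieur. Velocity stabilization of a wave equation with a nonlinear dynamic boundary condition. arXiv:2208.14014, 2022.
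\bibitem{W} S. Waitman, L. Bako, P. Massioni, G. Scorletti, V. Fromion. Incremental stability of Lur'e systems through piecewise-affine approximations. arXiv:1611.08327, 2016.
\bibitem{XG} L.-L. Xie, L. Guo. How much uncertainty can be dealt with by feedback? {\it IEEE Trans. Automat. Control} 45, 2000.
\bibitem{XuG} F. Xue, L. Guo. On limitations of the sampled-data feedback for nonparametric dynamical systems. {\it J. Syst. Sci. Complex.} 15, 2002.
\bibitem{Z} G. Zames. On the input-output stability of time-varying nonlinear feedback systems, Part I. {\it IEEE Trans. Automat. Control} 11, 1966.
\bibitem{ZF} G. Zames, P. L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. {\it SIAM J. Control} 6, 1968.
\end{thebibliography}

\end{document}
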